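\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bmp}{\bm{p}}
\newcommand{\bmu}{\bm{u}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How to score sensitive multiple choice answers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the pair method of Lager{\aa}s and Lindholm, a respondent hides her party preference by naming it together with a random decoy. We give a short proof of their main theorem, which provides an unbiased estimator of the party supports and its exact variances and covariances. The estimator is an average of scores, and all the required moments are read off from a single one-line identity. No matrices are used, and the only probability needed is that of drawing a given decoy. Scores also explain why the list method gives all parties the same variance, and they yield this variance in closed form.
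\end{abstract}

\section{Introduction}

A voter who will not tell a pollster which party she supports may still be willing to name two parties, one of which is hers. If the other one is drawn at random, the pollster can correct for it on average, at some cost in precision. To plan such a poll one needs to know this cost, both for a single party and for the difference between two parties.

Protecting respondents by randomisation goes back to Warner \cite{warner}. The protocol just described is the ``pair method'' of Lager{\aa}s and Lindholm \cite{LL}, who point out that it is the complementary form of a negative survey, see \cite{esponda,EHG}. Answers in the form of random sets are also studied in local differential privacy \cite{wang,yebarg} and under other notions of privacy \cite{nayak,wangding}.

The main theorem of \cite{LL} gives an unbiased estimator for the pair method together with its covariance matrix. It is proved there by least squares: one finds the Moore--Penrose inverse of the incidence matrix between pairs and parties, inserts it in a general covariance formula, and evaluates the resulting double sums. A shorter route is implicit in the privacy literature, where one calculates the probabilities that one or two given categories occur in an answer, see e.g.\ \cite{wang,wangding,friedberg,pan}. These probabilities must then be centred, rescaled and multiplied out.

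Our proof avoids both calculations. Each respondent gives one point to the parties she names and a fixed penalty to the others. For a party she does not support, the score is then constant except at one answer. Its covariance with any other quantity is therefore determined by the value of that quantity, after centring, at this one answer. The variances and the covariances come out in the same step, and in their final form.

The scores themselves are not new. They are the weights in the unbiased risk estimator of Feng et al.\ \cite[Thm.~3]{feng} for learning from complementary labels, and the penalty is the classical correction for guessing in multiple choice tests, see e.g.\ \cite{lord}. What we contribute is the way in which their moments are obtained. We also treat the ``list method'' of \cite{LL}, but nothing in that part is needed for the main theorem.

\section{Answers and scores}

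Let there be $N\ge 3$ parties, whose supports form an arbitrary probability vector $\bmp=(p_1,\dots,p_N)'$. As in \cite{LL}, the $n\ge1$ respondents are sampled independently and answer independently. A respondent has a true vote $T$, with $\Prob(T=t)=p_t$, and her answer is a set $R$ of parties containing $T$. We write $\Ex_t$ for expectation over the answer of a respondent whose true vote is $t$, so that $\Ex=\sum_t p_t\Ex_t$.

Given a penalty $c$, the \emph{score} of party $i$ in the answer $r$ is
\begin{equation}\label{eq:score}
z_i(r)\coloneqq
\begin{cases}
1, & i\in r,\\
-c, & i\notin r,
\end{cases}
\end{equation}
and we put $Z_i\coloneqq z_i(R)$. The penalty will be chosen so that a party gains nothing, on average, from those who do not vote for it.

\section{Scoring two anonymised surveys: The Pair method and the List method}

\subsection{Pair method}

Here $R$ consists of the true vote and a decoy, drawn uniformly from the other $N-1$ parties. Let $\hat u_{ij}$ be the fraction of the respondents whose answer is the unordered pair $\{i,j\}$.

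\begin{theorem}[{\cite[Thm.~1]{LL}}]\label{thm:pair}
For $i=1,\dots,N$, put
\[
\hat p_i\coloneqq\frac{N-1}{N-2}\sum_{j\ne i}\hat u_{ij}-\frac1{N-2}.
\]
Then $\Ex[\hat p_i]=p_i$, and
\begin{align}
\Var[\hat p_i]&=\frac1n\left(\frac{1+(N-3)p_i}{N-2}-p_i^2\right),\label{eq:var}\\
\Cov[\hat p_i,\hat p_j]&=-\frac1n\left(\frac{1-p_i-p_j}{(N-2)^2}+p_ip_j\right),\qquad i\ne j.\label{eq:cov}
\end{align}
\end{theorem}

The proof opens Appendix~\ref{sec:proofs} and uses only the definitions above. It also shows where the terms come from. With $c=1/(N-2)$, the score of $i$ is constant for a respondent who votes for $i$, and has variance $c$ for any other respondent. The scores of $i$ and $j$ have covariance $-c^2$ for a respondent who votes for neither party, and such respondents make up the fraction $1-p_i-p_j$ seen in \eqref{eq:cov}.

\begin{remark}
Since the moments are found for each fixed true vote, the respondents need not be sampled independently. Consider any sample of fixed size $n$ whose true vote shares $\tilde p_i$ satisfy $\Ex[\tilde p_i]=p_i$, e.g.\ a simple random sample without replacement. If the decoys are drawn independently, conditioning on all true votes gives $\Ex[\hat p_i]=p_i$ and
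\[
\Var[\hat p_i]=\Var[\tilde p_i]+\frac{c(1-p_i)}{n},\qquad
\Cov[\hat p_i,\hat p_j]=\Cov[\tilde p_i,\tilde p_j]-\frac{c^2(1-p_i-p_j)}{n}.
\]
This is the usual split into sampling error and randomisation error.
\end{remark}

\subsection{List method}

In the list method the respondent is shown a list of parties and says whether hers is on it. We record her answer as the list if she says yes, and as its complement if she says no. The estimator of \cite{LL} is here defined by least squares, so we first identify it as an average score.

\begin{lemma}\label{lem:ls}
Let $1\le k<N$ and $c=(k-1)/(N-k)$. With $r$ ranging over all sets of $k$ parties, define the matrices $A$ and $S$ by
\[
A_{rt}\coloneqq\ind\{t\in r\}\Big/\binom{N-1}{k-1},\qquad S_{ir}\coloneqq z_i(r).
\]
Then $A'A$ is invertible and $(A'A)^{-1}A'=S$.
\end{lemma}

The case $k=2$ recovers the observation in \cite{LL} that the estimator of Theorem~\ref{thm:pair} is a least squares estimator.

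Now let $N=2M$ and $k=M$. Use the $L=\binom{N-1}{M-1}$ lists of length $M$ that contain party~1, and show each of them to $n/L$ respondents. Let $\hat u_r$ be the fraction of all $n$ respondents whose answer is $r$, and put $\hat\bmp\coloneqq(A'A)^{-1}A'\hat\bmu$.

\begin{proposition}\label{prop:list}
For this design $\hat\bmp$ is unbiased, and for every party $i$
\[
\Var[\hat p_i]=\frac1n\Big(1-\frac1N\Big)\Big(1-\sum_{t=1}^N p_t^2\Big).
\]
\end{proposition}

That the variances are equal is \cite[Prop.~1]{LL}, whose proof expresses the common value as a sum over the $L$ lists. In terms of scores the reason is that changing a yes to a no moves every party's score by the same amount, up or down. Lemma~\ref{lem:ls} and Proposition~\ref{prop:list} are proved in Appendix~\ref{sec:proofs}.

\subsection{On relations to other proofs}

The simplest earlier approach known to us uses the indicators $\ind\{i\in R\}$. The pair method is the $k$-subset mechanism of \cite{wang,yebarg} with $k=2$ and privacy parameter tending to infinity. For such mechanisms, means and variances are derived from binomial counts in \cite[Sec.~3]{wang}, where the true votes are held fixed as in our proof, and more recently in \cite[Thm.~2.6]{pan} and \cite[Sec.~5]{paterson}. Covariances of indicators are calculated in \cite[Sec.~III-B]{wangding} and \cite[Sec.~5.3]{friedberg}.

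Applied to Theorem~\ref{thm:pair}, this approach first finds
\[
\pi_i\coloneqq\Prob(i\in R)=\frac{1+(N-2)p_i}{N-1},\qquad
\pi_{ij}\coloneqq\Prob(i,j\in R)=\frac{p_i+p_j}{N-1}.
\]
It then expands and simplifies, one at a time, the two quadratic polynomials
\[
\Big(\frac{N-1}{N-2}\Big)^2\pi_i(1-\pi_i)
\qquad\text{and}\qquad
\Big(\frac{N-1}{N-2}\Big)^2(\pi_{ij}-\pi_i\pi_j).
\]
This is already elementary, so our gain over it is smaller than our gain over the matrix proof in \cite{LL}. The gain is that neither family of inclusion probabilities and neither expansion is needed. They are replaced by two substitutions in the identity \eqref{eq:key} below, which is merely an expectation with one non-zero term. The supports $\bmp$ enter only at the end, as weights of the constants $0$, $1$, $c$ and $-c^2$.

\section{Concluding remarks}

The precision of the pair method can be found by looking at one respondent and one of her possible answers. The penalty $c=1/(N-2)$ that removes the bias is also the variance caused by a decoy, and $-c^2$ is the corresponding covariance. This gives Theorem~\ref{thm:pair} for every $N\ge3$, every sample size and every $\bmp$, including those where some parties have no support. For the balanced list method, scores show that the common variance depends on $\bmp$ only through the probability that two random voters disagree.

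\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Take $c=1/(N-2)$ in \eqref{eq:score}. Then $\hat p_i=(1+c)\sum_{j\ne i}\hat u_{ij}-c$ is the average score of party $i$ over $n$ i.i.d.\ answers, so we may assume that $n=1$ and $\hat p_i=Z_i$.

Fix the true vote $t$, so that $Z_t=1$, and let $i\ne t$. The variable $Z_i+c$ vanishes unless the decoy is $i$. That happens with probability $1/(N-1)=c/(1+c)$, and the variable then equals $1+c$. Hence, for every function $f$,
\begin{equation}\label{eq:key}
\Ex_t\big[(Z_i+c)f(R)\big]=c\,f(\{t,i\}).
\end{equation}
Taking $f=1$ gives $\Ex_t[Z_i]=0$, and thus also $\Ex_t[Z_tZ_i]=0$. Taking $f=z_j$ with $j\ne t$, and using $\Ex_t[Z_j]=0$, gives
\[
\Ex_t[Z_iZ_j]=c\,z_j(\{t,i\})=
\begin{cases}
c, & j=i,\\
-c^2, & j\ne i.
\end{cases}
\]
Averaging over the true vote, we get for all $i\neq j$
\[
\Ex[Z_i]=p_i,\qquad
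\Ex[Z_i^2]=p_i+c(1-p_i),\qquad
\Ex[Z_iZ_j]=-c^2(1-p_i-p_j).
\]
Since $p_i+c(1-p_i)=\frac{1+(N-3)p_i}{N-2}$, subtracting $p_i^2$ and $p_ip_j$ yields \eqref{eq:var} and \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
Column $t$ of $A$ is the uniform distribution on the $k$-sets that contain $t$. Such a set contains a given $i\ne t$ with probability $(k-1)/(N-1)=c/(1+c)$. The expected score is therefore $0$ for $i\neq t$ and $1$ for $t$, that is, $SA=I$. Moreover,
\[
z_i(r)=(1+c)\ind\{i\in r\}-\frac ck\sum_{t=1}^N\ind\{t\in r\},
\]
so $S=CA'$ for some $N\times N$ matrix $C$. Then $CA'A=I$, and $C=(A'A)^{-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:list}]
Each set $r$ of $M$ parties is a possible answer to exactly one list, so $\Ex[\hat u_r]=\frac1L\sum_{t\in r}p_t$. Hence $\Ex[\hat\bmu]=A\bmp$ and $\hat\bmp$ is unbiased.

By Lemma~\ref{lem:ls}, $\hat p_i$ is the average score of party $i$, with $1+c=(N-1)/M$. Let $q_l$ be the total support of the parties on list $l$. For a respondent who is shown this list, $Z_i$ takes the values $1$ and $-c$ with probabilities $q_l$ and $1-q_l$, in some order. By independence, for every $i$,
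\[
\Var[\hat p_i]=\frac{(1+c)^2}{nL}\sum_{l=1}^L q_l(1-q_l).
\]
Here $q_l(1-q_l)$ is the sum of $p_sp_t$ over the pairs $s<t$ that are separated by list $l$. A given pair is separated by the fraction $M/(N-1)=1/(1+c)$ of the lists, since the half containing $t$ omits $M$ of the other $N-1$ parties. Therefore
\[
\Var[\hat p_i]=\frac{1+c}{n}\sum_{s<t}p_sp_t
=\frac1n\Big(1-\frac1N\Big)\Big(1-\sum_{t=1}^N p_t^2\Big).\qedhere
\]
\end{proof}

\end{document}
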